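# Online Learning for Closed-Loop Cache Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing regret bounds for synchronization bandits assume that a download restarts the process that makes a copy stale, and they compare the learner with schedules that ignore what downloads reveal. This paper drops both restrictions. The sources follow an arbitrary stochastic process, bandwidth is limited at every step, staleness costs go unobserved, and the benchmark is the best *closed-loop* policy for the true process. For any class of time-varying Markov models with description length $\Gamma$, our algorithm SweepSync has regret $O(\Gamma^{1/3}T^{2/3}+\sqrt{dT})$ when the truth is within Kullback–Leibler divergence $d$ of the class. The hidden factors are polynomial in the numbers of items and states, and no mixing or stationarity is needed. Both terms are optimal. We also give a polynomial-time variant whose regret per item does not grow with the size of the cache.

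## 1. Introduction

Synchronization bandits (Kolobov, Bubeck & Zimmert, 2020) model a cache that holds copies of $K$ remote files. Every stale copy generates costs continually, but the agent learns about a file only by downloading it, and downloads are limited. Kolobov et al. proved an $O(T^{2/3})$ regret bound for their algorithm MirrorSync. In their model a file's cost distribution is determined by the time since its last download, and the benchmark downloads each file periodically. Their analysis also grants a free synchronization of the whole cache at the start of each round.

Real sources have lives of their own. A Web page goes through busy and quiet spells, follows the calendar, and may be abandoned. Crawling it resets none of this. A download also tells the crawler something about the page's future, which a good crawler should use. Ideally, a learner would match the best policy that *knows how the sources behave and reacts to everything it sees*.

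This benchmark is the solution of a partially observed control problem with exponentially many states. Published guarantees for related problems depend on mixing times, diameters or similar quantities (Section 7), all of which can be infinite for a two-state source. There is a natural reason to expect such a dependence. A learner that leaves the optimal policy in order to explore misses observations, and if the sources never forget their past, it is unclear that the learner can recover.

We show that under a Markov model it can always recover at bounded cost. As a result, learning to synchronize reduces to learning to predict the sources.

**Analysis idea and outline.** Section 2 defines the setting. Section 3 presents our main structural result: for independent Markov sources, a free synchronization of the whole cache is worth at most a polynomial in the numbers of sources and states. This holds for every horizon, even if the transition matrices change arbitrarily at every step. We deduce that planning with a Markov model is nearly optimal for every nearby process, with a loss *quadratic* in Hellinger distance. Section 4 presents SweepSync, which combines planning with density estimation. Section 5 gives matching upper and lower regret bounds, and Section 6 adapts the algorithm to large caches.

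**The contributions** are the following.

**(1)** We bound the value of a free synchronization independently of the horizon and of the dynamics (Theorem 3.1).

**(2)** We prove an $O(\Gamma^{1/3}T^{2/3}+\sqrt{dT})$ regret bound against all closed-loop policies, counting actual costs in actual time (Corollary 1). Its dependence on $\Gamma$, $d$ and $T$ is optimal (Theorem 5.2). In particular, the minimax exponent for unknown Markov sources is $2/3$, with no ergodicity assumption.

**(3)** For Markov sources with additive costs, we give an efficient algorithm that respects the bandwidth $B$ on average. Its regret depends on $K$ only through $K/B$ (Theorem 6.1).

## 2. Model formalization

**Sources and plays.** Time is discrete, with horizon $T\ge3$. Source $k\in[K]$ has a state $X^k_t\in[S]$. We write $X_t$ for the vector of states and $X^k_{s:t}$ for a segment of one source's trajectory. The trajectory $X=X_{0:T}$ has an unknown law $P$ that the agent cannot influence. *We assume nothing about $P$.*

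At step $t\ge1$ the agent plays, that is, downloads, a set $A_t\subseteq[K]$ of at most $B$ arms, where $B\in[K]$. Let $\sigma_k(t)$ be the last step up to and including $t$ at which arm $k$ was played, or $0$ if there is none. Put
$$m=\lceil K/B\rceil,$$
and fix a partition of the arms into groups $G_1,\dots,G_m$ of size at most $B$. A *sweep* plays these groups in $m$ consecutive steps.

**Assumption 1** (Cost generation). *At step $t$ the agent incurs a cost $c_t(A_t,\sigma(t),X)\in[0,1]$. The function $c_t$ is known, and it depends on $X$ only through the segments $X^k_{\sigma_k(t):t}$, $k\in[K]$.*

**Assumption 2** (Cost monotonicity). *For fixed $A$ and $X$, the cost $c_t(A,\sigma,X)$ is non-increasing in each $\sigma_k$.*

**Assumption 3** (Observability). *After choosing $A_t$, the learner sees $X^k_t$ for $k\in A_t$ and nothing else.*

Thus costs depend on what has happened since each copy was made, and a more recent copy is never worse. Costs may vary with time and need not be additive over arms.

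**Example.** Designate some state transitions as *changes*. The standard crawling objective is the fraction of stale copies,
$$c_t=\frac1K\sum_{k=1}^K\mathbf 1\{\text{source }k\text{ changed during }(\sigma_k(t),t]\}.\tag{1}$$
Any bounded non-decreasing penalty on the copies' ages or on their numbers of missed changes also qualifies, after scaling. The state can record an activity level or the size of the latest edit.

Kolobov et al. work in continuous time and learn a cost curve for each arm. Here time is discrete, the penalty function is known, and the object to be learned is the process that drives it. Neither model contains the other.

## 3. Policies and their costs

**Policy class.** A *policy* chooses $A_t$ from its own randomness and the results of its earlier plays. We let a policy that plays arm $k$ at time $t$ see the entire *log* $X^k_{0:t}$. This is more than the learner sees, so it only strengthens the benchmark.

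**Markov models.** A *model* $\theta$ consists of $S\times S$ stochastic matrices $\theta^k_t$ for $k\in[K]$ and $t\in[T]$. Under $\theta$ the sources evolve independently, and $X^k_t$ is drawn from $\theta^k_t(X^k_{t-1},\cdot)$. A model is *homogeneous* if its matrices do not depend on $t$.

Fix a model and an end time $e\le T$. Planning is then a finite Markov decision process whose state is the *information state* $z=(\sigma_k,X^k_{\sigma_k})_{k\in[K]}$. Backward induction gives an optimal deterministic action at every time and information state. These actions use no logs, so they can be executed under Assumption 3.

**The value of a free synchronization.** Let $V_s(z)$ be the optimal expected cost of steps $s+1,\dots,e$ from information state $z$ at time $s$. Let $U_s(x)$ be the same quantity for a *refreshed* agent, which has $\sigma_k=s$ for all $k$ and knows that $X_s=x$.

**Theorem 3.1.** *For every model, all $s\le e\le T$, and every information state $z$,*
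$$0\le V_s(z)-\mathbb E[U_s(X_s)\mid z]\le D,\qquad D:=32\,S K^2m^2.\tag{2}$$

*Proof.* See the Appendix.

The values $V_s(z)$ themselves can differ by order $T$ between information states. The theorem compares two agents that face the same sources. A sweep alone does not prove it, because the sources move during the sweep and the refreshed agent may see transitions that the sweeping agent misses.

In the proof, the ordinary agent simulates the refreshed one with a delay of $m$ steps. It removes the delay by guessing the outcomes of $m$ randomly chosen steps. A last-exit decomposition shows that, with probability at least $1/2$, all guessed trajectories rejoin the true ones in time to be verified.

**Planning with the wrong model.** The *sweep policy* of $\theta$ on steps $s+1,\dots,e$ performs one sweep, truncated at $e$ if necessary, and then acts optimally for $\theta$. For distributions $p,q$ on a finite set, let
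$$h^2(p,q)=\tfrac12\sum(\sqrt p-\sqrt q)^2=1-\sum\sqrt{pq}.$$

**Lemma 1.** *Fix a model $\theta$, times $s\le e\le s+L$, and a past $x_{0:s}$. Let $p$ be the law of $X_{s+1:e}$ generated by $\theta$ from $x_s$, and let $q$ be any law. Let $\widehat C$ and $C$ be the costs, over steps $s+1,\dots,e$, of the sweep policy of $\theta$ and of an arbitrary deterministic policy. The two may start with different synchronization times. Then*
$$\mathbb E_q[\widehat C-C]\le 5D+2m+2+10L\,h^2(p,q).$$
*Here $D$ may be replaced by any smaller constant for which (2) holds.*

*Proof.* See the Appendix.

A direct change of measure would give a loss of order $Lh$. The improvement to $Lh^2$ is what yields the optimal regret exponent. Note that $q$ need not be Markov or independent across sources.

## 4. Online learning for closed-loop synchronization

SweepSync takes a prior $w$, which is any probability measure on models. It divides time into $N=\lceil T/L\rceil$ rounds. Round $j$ consists of steps $s_j,\dots,e_j$, where $s_j=(j-1)L+1$ and $e_j=\min\{jL,T\}$. Nothing is reset between rounds.

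> **Algorithm 1: SweepSync**
>
> **Input:** prior $w$, round length $L$, exploration probability $\gamma$.
>
> Set $w_1=w$. In each round $j=1,\dots,N$, draw $\theta_j\sim w_j$ and independently choose one of the following.
>
> 1. With probability $1-\gamma$, **exploit**. Play nothing at step $s_j$, and run the sweep policy of $\theta_j$ on steps $s_j+1,\dots,e_j$. Set $w_{j+1}=w_j$.
> 2. With probability $\gamma$, **explore**. Choose a group $G$ uniformly at random and play it at every step of the round. Set
> $$w_{j+1}(\mathrm d\theta)\propto w_j(\mathrm d\theta)\prod_{k\in G}\ \prod_{t=s_j+1}^{e_j}\theta^k_t(X^k_{t-1},X^k_t)^{1/2},$$
> keeping $w_j$ if the normalizing constant is zero.

For example, let $w$ be uniform on homogeneous models. Then row $x$ of source $k$'s matrix is drawn from the Dirichlet distribution with parameters $1+n^k(x,y)/2$, where $n^k$ counts the transitions seen while exploring.

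**Description length and misspecification.** Let $\mathcal N(\theta)$ be the set of models in which every transition probability is at least $1-1/(KT)$ times the corresponding probability in $\theta$. Define
$$\Gamma(\theta)=1+\log\frac1{w(\mathcal N(\theta))},$$
$$d(P,\theta)=\sum_{t=1}^T\mathbb E_P\,\mathrm{KL}\Big(P(X_t\in\cdot\mid X_{0:t-1})\,\Big\|\,\bigotimes_k\theta^k_t(X^k_{t-1},\cdot)\Big).$$
Thus $d(P,\theta)$ is the divergence of $P$ from the law generated by $\theta$ with the same initial distribution.

Let $q_j$ be the true conditional law of $X_{s_j+1:e_j}$ given $X_{0:s_j}$. Let $p^\theta_j$ be the law that $\theta$ generates for this segment from $X_{s_j}$.

**Lemma 2.** *For every law $P$ and every model $\theta^\circ$,*
$$\sum_{j=1}^N\mathbb E\,h^2(p_j^{\theta_j},q_j)\le\frac{2m\,\Gamma(\theta^\circ)}{\gamma}+3\,d(P,\theta^\circ).$$
*The bound remains valid if some rounds, selected on the basis of the past, are skipped and omitted from the sum.*

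*Proof.* See the Appendix.

## 5. Regret analysis

**Regret.** We compare the learner with the best policy for the true process:
$$\mathrm{Reg}=\mathbb E\Big[\sum_{t=1}^Tc_t\Big]-\min_\pi\ \mathbb E^\pi_P\Big[\sum_{t=1}^Tc_t\Big].$$
The minimum ranges over all policies of Section 3. They obey the same bandwidth limit as the learner and may depend on $P$.

**Upper bound.** Combining Lemmas 1 and 2 gives the following.

**Theorem 5.1.** *For every law $P$, every model $\theta$, every $L\in[T]$ and every $\gamma\in(0,1]$, SweepSync satisfies*
$$\mathrm{Reg}\le\frac{12DT}{L}+\gamma T+\frac{20mL\,\Gamma(\theta)}{\gamma}+30L\,d(P,\theta).$$

*Proof.* See the Appendix.

Tuning the parameters gives our main regret bound.

**Corollary 1.** *Given $\Gamma\ge1$ and $d\ge0$, one can choose $L$ and $\gamma$ so that*
$$\mathrm{Reg}=O\Big(m\,(SK^2\Gamma)^{1/3}\,T^{2/3}+mK\sqrt{S\,d\,T}\Big)$$
*for every $P$ that admits a model $\theta$ with $\Gamma(\theta)\le\Gamma$ and $d(P,\theta)\le d$. The implied constant is absolute.*

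*Proof.* Put $R_1=(Dm\Gamma)^{1/3}T^{2/3}$, $R_2=\sqrt{DdT}$, and
$$L^*=\frac{DT}{\max\{R_1,R_2\}}=\min\Big\{\Big(\frac{D^2T}{m\Gamma}\Big)^{1/3},\sqrt{\frac{DT}{d}}\Big\}.$$
If $L^*<1$, then $\max\{R_1,R_2\}>T$. If $L^*>T$, then $D>T$ and so $R_1>T$. In both cases the claim follows from $\mathrm{Reg}\le T$.

Otherwise take $L=\lfloor L^*\rfloor\ge L^*/2$ and $\gamma=\min\{1,\sqrt{20m\Gamma L/T}\}$. Then
$$\mathrm{Reg}\le\frac{12DT}L+9\sqrt{m\Gamma LT}+30Ld\le33R_1+54R_2.$$
The first inequality follows from Theorem 5.1 if $\gamma<1$, and from $\mathrm{Reg}\le T$ if $\gamma=1$. Substituting the value of $D$ finishes the proof. ∎

Three cases with $d=0$ illustrate the result.

| Sources | $\Gamma$ | Regret, up to a constant |
|---|---|---|
| Any independent homogeneous chains | $KS^2\log(KT)$ | $mKS\,T^{2/3}\log^{1/3}(KT)$ |
| The same, with at most $M$ unknown change points | $(M+1)KS^2\log(KT)$ | $mKS\,(M+1)^{1/3}T^{2/3}\log^{1/3}(KT)$ |
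| A finite class $\Theta$, such as predictors based on page features and dates | $1+\log\lvert\Theta\rvert$ | $m\,(SK^2\log(2\lvert\Theta\rvert))^{1/3}T^{2/3}$ |

The first and third rows use uniform priors. For the first, the probability vectors that dominate $(1-\delta)v$ form a copy of the simplex scaled by $\delta$, which has relative volume $\delta^{S-1}$. For the second, the prior draws $M$ uniform change times and $M+1$ independent uniform homogeneous models. In all three cases the chains may be reducible, periodic or arbitrarily slow.

**Lower bound.** Both terms of Corollary 1 are necessary, already for two pages.

**Theorem 5.2.** *There is a constant $a>0$ such that the following holds for $K=S=2$, $B=1$ and the cost (1), even if each play also reveals the number of changes since the previous play.*

*(i) For every integer $1\le M\le aT$, there are $2^M$ models such that every algorithm has regret at least $aM^{1/3}T^{2/3}$ on one of them.*

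*(ii) There is a model $\theta$ such that, for every $1\le d\le aT$, every algorithm has regret at least $a\sqrt{dT}$ on some $P$ with $d(P,\theta)\le d$.*

*With $S=4$, the models in (i) can be taken to have at most $M$ change points, and to be homogeneous when $M=1$.*

*Proof.* See the Appendix.

**Why the models must have structure.** A short description alone is not enough. Let $T$ be even, $K=S=2$ and $B=1$. Under $P_i$, $i\in\{1,2\}$, both sources emit independent uniform symbols, except that in the second half source 1 replays the first half of source $i$. The cost is $0$ in the first half and $\mathbf 1\{A_t\ne\{X^1_t\}\}$ in the second.

A policy that knows $i$ pays nothing. A learner cannot identify $i$ during the first half, so for some $i$ it misses at least $T/4$ of the relevant symbols in expectation. Its regret is then at least $T/8$, although there are only two candidate laws. Theorem 3.1 is what excludes such irreversible losses for Markov models.

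## 6. Making SweepSync practical

SweepSync has two drawbacks for a large cache. Its regret bound grows with $K$, and its backward induction takes time exponential in $K$. Exact planning under a per-step limit is hard in general. Even with $S=1$, its infinite-horizon version contains pinwheel scheduling, which is NP-hard (Kleinberg & Mishra, 2026) and indeed PSPACE-complete (Fotakis et al., 2026).

Both drawbacks disappear if costs are additive and the learner's bandwidth is limited on average, as in Kolobov et al. Suppose that $c_t=\frac1K\sum_kc^k_t$, where each $c_t^k$ is a one-source cost satisfying Assumptions 1 and 2. Let $\kappa=K/B$. The next algorithm treats each source separately and coordinates them through a price per download.

> **Algorithm 2: PricedSync**
>
> **Input:** round length $L$, exploration probability $\gamma$, step size $\eta$.
>
> Give each source its own one-arm copy of SweepSync, with the uniform prior on homogeneous models. Set $\lambda_1=\kappa+\eta L$. In round $j$, of length $\ell_j$:
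>
> 1. If $\lambda_j\ge\kappa$, make no plays. Otherwise, run one round of every copy, using the cost $\big(c^k_t+\lambda_j\mathbf 1\{k\in A_t\}\big)/(1+\kappa)$ for copy $k$.
> 2. Let $\nu_j$ be the number of plays in the round divided by $K$. Set $\lambda_{j+1}=\max\{0,\ \lambda_j+\eta(\nu_j-\ell_j/\kappa)\}$.

Each copy solves a dynamic program with $O(L^2S)$ states per round. This requires the expected costs $\mathbb E[c_t^k\mid\sigma_k,X^k_{\sigma_k}]$ under the sampled model. For the cost (1) these are given by powers of a substochastic matrix, so the total running time is $K\cdot\mathrm{poly}(S,T)$.

**Theorem 6.1.** *Let the sources be independent homogeneous Markov chains, and suppose that $\Gamma_1:=S^2\log T\le T$. Take $L=\lceil(T/\Gamma_1)^{1/3}\rceil$, $\gamma=(\Gamma_1/T)^{1/3}$ and $\eta=\kappa/(L\sqrt N)$. Then PricedSync makes at most $Bt$ plays in the first $t$ steps, for every $t$, and*
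$$\mathrm{Reg}=O\Big(\frac KB\,S^{2/3}\,T^{2/3}\log^{1/3}T\Big).$$

*Proof.* See the Appendix.

The benchmark is still the best closed-loop policy with at most $B$ plays per step. Unlike that benchmark, PricedSync may save unused bandwidth for later.

## 7. Related work

*Learning to synchronize.* The closest work is that of Kolobov et al. (2020), whose regret is adversarial, is counted in rounds, and is measured against fixed periodic schedules. Upadhyay et al. (2020) learn Poisson change rates and compete with fixed crawl rates. Tripathi & Modiano (2021) study costs that are functions of age and change adversarially between epochs. In these models a download reveals no persistent state of the source.

*Restless Markov bandits* correspond to the special case in which the cost depends only on the current states of the played arms, and is therefore observed. Ortner et al. (2012) obtain $\tilde O(\sqrt T)$ regret against the optimal policy for irreducible homogeneous chains, with a factor that includes the product of the arms' diameters. Jung et al. (2019) bound Bayesian regret under assumptions on mixing time and bias span. Wang et al. (2020) obtain $\tilde O(T^{2/3})$ regret for birth–death chains, with factors that depend on spectral gaps and stationary probabilities. Our upper bound covers this special case, but our lower bound uses unobserved costs and does not.

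*Borrowed ideas.* Following a simulated system until it couples with the real one is the idea behind the Follow-the-Virtual-Advice policy of Hong et al. (2023). They consider fully observed arms and assume a bound on the coupling time, whereas Theorem 3.1 needs no such bound. The second-moment step in Lemma 1 is modeled on Kingman's (1962) queueing argument. Its change of measure is of the kind used for first-order regret bounds (Foster & Krishnamurthy, 2021). Foster et al. (2021) reduce episodic decision making to Hellinger estimation. Lemma 2 adapts the analysis of square-root likelihoods by Barron & Cover (1991) and Zhang (2006). Theorem 5.2 uses the costly-information argument of partial monitoring (Cesa-Bianchi et al., 2006). PricedSync combines Whittle's (1988) relaxation with a virtual queue (Neely, 2010).

## 8. Conclusion

A cache can learn to match the best closed-loop synchronization policy without resets, mixing or stationarity. It suffices that the sources be close to a Markov model with a short description. The optimal regret is of order $\Gamma^{1/3}T^{2/3}+\sqrt{dT}$, and it is attainable because falling behind the optimal policy has a bounded cost.

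We do not claim that the polynomial factors in $K$ and $S$ are optimal. Determining them, and attaining Corollary 1 without an upper bound on $d$, are left open.

## References

Barron, A. and Cover, T. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 1991.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.

Foster, D., Kakade, S., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

Foster, D. and Krishnamurthy, A. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. *NeurIPS*, 2021.

Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C., and Tolias, T. Pinwheel scheduling is PSPACE-complete. arXiv:2611.34869, 2026.

Hong, Y., Xie, Q., Chen, Y., and Wang, W. Restless bandits with average reward: breaking the uniform global attractor assumption. *NeurIPS*, 2023.

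Jung, Y. H., Abeille, M., and Tewari, A. Thompson sampling in non-episodic restless bandits. arXiv:1910.05654, 2019.

Kingman, J. F. C. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

Kleinberg, R. and Mishra, A. NP-hardness and a PTAS for the pinwheel problem. arXiv:2604.13974, 2026.

Kolobov, A., Bubeck, S., and Zimmert, J. Online learning for active cache synchronization. *ICML*, 2020.

Neely, M. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

Ortner, R., Ryabko, D., Auer, P., and Munos, R. Regret bounds for restless Markov bandits. *ALT*, 2012.

Tripathi, V. and Modiano, E. An online learning approach to optimizing time-varying costs of AoI. *MobiHoc*, 2021.

Upadhyay, U., Busa-Fekete, R., Kotłowski, W., Pál, D., and Szörényi, B. Learning to crawl. *AAAI*, 2020.

Wang, S., Huang, L., and Lui, J. C. S. Restless-UCB, an efficient and low-complexity algorithm for online restless bandits. *NeurIPS*, 2020.

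Whittle, P. Restless bandits: activity allocation in a changing world. *Journal of Applied Probability*, 1988.

Zhang, T. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 2006.

# APPENDIX

## A. Proofs

**Preliminaries.** Fix a model and an end time $e$. A policy's history is determined by its own randomness and the logs it has seen, and the law of the trajectory is a product of transition probabilities. Hence, given the history, the unseen parts of the sources are independent chains started from the pairs $(\sigma_k,X^k_{\sigma_k})$. Together with Assumption 1, this justifies the Markov decision process of Section 3.

Next, fix a deterministic policy and a past $x_{0:t}$, and let the model generate the future. An agent refreshed at time $t$ can make the same plays as this policy. By Assumption 2 it pays no more, so
$$\mathbb E\Big[\sum_{u=t+1}^ec_u\ \Big|\ x_{0:t}\Big]\ge U_t(x_t).\tag{3}$$
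Applying (3) to the optimal policy of an agent refreshed at time $s\le t$, and using that costs are nonnegative, gives
$$U_s(x)\ge\mathbb E[U_t(X_t)\mid X_s=x].\tag{4}$$

### Proof of Theorem 3.1

The left inequality follows by averaging (3) for the optimal policy from $z$.

For the right inequality, let $\Delta$ be the maximum of $V_s(z)-\mathbb E[U_s(X_s)\mid z]$ over all $s\le e$ and all $z$. It is finite and nonnegative. With $n=16SK^2m^2$, we show that
$$\Delta\le n+\Delta/2,$$
which gives $\Delta\le2n=D$.

Fix $s$ and $z$. If $e-s\le n$, then $V_s(z)\le n$ and there is nothing to prove. Otherwise, shift time so that $s=0$. Call the optimal deterministic policy of the refreshed agent the *leader*. We construct a randomized policy starting from $z$, called the *follower*.

**Step 1: the simulation.** The follower sweeps at times $1,\dots,m$ and learns $X_0$ from the logs. It draws a uniformly random $m$-element set $F\subseteq[n]$. It then runs the leader for virtual steps $v=1,\dots,n$ on a synthetic trajectory $Y$ with $Y_0=X_0$.

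At virtual step $v$ the leader chooses a set $\tilde A_v$ from the $Y$-logs it has seen. For each $k\in\tilde A_v$, the follower must extend $Y^k$ from the leader's previous play of $k$ (or from time $0$) up to time $v$. It does so as follows.

- **If $v\notin F$,** it plays $\tilde A_v$ at real time $r(v)=m+v-|F\cap[v]|$. Since $r(v)\ge v$, this reveals $X^k_{0:v}$. It extends $Y^k$ by the *copy rule*: if $Y^k_u=X^k_u$, set $Y^k_{u+1}=X^k_{u+1}$, and otherwise draw $Y^k_{u+1}\sim\theta^k_{u+1}(Y^k_u,\cdot)$ with fresh randomness.
- **If $v\in F$,** it spends no real time and draws all the required transitions of $Y^k$ from the model with fresh randomness. We call these transitions *guessed*.

The times $r(v)$ for $v\notin F$ are exactly $m+1,\dots,n$, in order. So the follower is a valid policy, and the two clocks agree at time $n$. For the analysis, we complete every $Y^k$ up to time $n$ by the copy rule.

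Let $f_k$ be the leader's last play of $k$ in $[n]$, or $0$ if there is none. Let $\mathcal E$ be the event that, for every $k$,
$$f_k\notin F\quad\text{and}\quad X^k_{f_k}=Y^k_{f_k}.$$
If $f_k\notin F$, the follower has played $k$ at a real time at least $f_k$. Therefore it knows at time $n$ whether $\mathcal E$ holds. On $\mathcal E$ the copy rule gives $X^k_{f_k:n}=Y^k_{f_k:n}$ for all $k$, and in particular $X_n=Y_n$.

**Step 2: the joint law.** Condition on $X_0$ and $F$, and fix trajectories $x,y$ up to time $n$. The set of guessed transitions is determined by $(y,F)$. The probability that $(X,Y)=(x,y)$ is a product of one factor for each transition $u\to u+1$ of each source $k$. If the transition is not guessed and $x^k_u=y^k_u$, the factor is
$$\theta^k_{u+1}(y^k_u,y^k_{u+1})\,\mathbf 1\{x^k_{u+1}=y^k_{u+1}\}.$$
Otherwise it is
$$\theta^k_{u+1}(y^k_u,y^k_{u+1})\,\theta^k_{u+1}(x^k_u,x^k_{u+1}).$$
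For fixed $(y,F)$, the second terms of these factors are transition kernels for $x$, so their product sums to one over $x$. This has two consequences.

(a) Given $X_0$, the trajectory $Y$ has the same law as $X$ and is independent of $F$.

(b) Given $(Y,F)$, the process $X^k$ follows $Y^k$ across each non-guessed transition at whose start they agree. At every other transition it moves according to the model.

**Step 3: $\Pr(\mathcal E^c)\le1/2$.** Condition on $Y$. This fixes $X_0$, the leader's plays and the times $f_k$, and by (a) the set $F$ is still uniform. Fix a source $k$ and drop it from the notation.

We have $\Pr(f\in F\mid Y)\le m/n$. Each transition $u\to u+1$ with $u<f$ is generated at exactly one virtual step, so it is guessed with probability $m/n$.

For $u<f$, let $\alpha_u$ be the probability that the chain started from $Y_u$ at time $u$ differs from the fixed path $Y$ at all times $u+1,\dots,f$. Suppose that $X_f\ne Y_f$. Since $X_0=Y_0$, there is a last time $u<f$ at which the paths agree, and the transition $u\to u+1$ must be guessed. By (b),
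$$\Pr(X_f\ne Y_f\mid Y,F)\le\sum_{u<f}\alpha_u\,\mathbf 1\{u\to u+1\text{ is guessed}\}.$$
Averaging over $F$ gives
$$\Pr(X_f\ne Y_f\mid Y)\le\frac mn\sum_{u<f}\alpha_u.\tag{5}$$

Let $Z$ be an independent copy of the chain started from $X_0$, and let $\mu_u$ be the law of $Z_u$. Then $\mu_u(Y_u)\alpha_u$ is the probability that $u$ is the last time in $[0,f]$ at which $Z$ agrees with $Y$. These events are disjoint, so
$$\sum_{u<f}\mu_u(Y_u)\,\alpha_u\le1.$$
This holds for every fixed path $Y$, so it does not matter that $f$ depends on $Y$. By $\alpha_u\le\sqrt{\alpha_u}$ and Cauchy–Schwarz,
$$\sum_{u<f}\alpha_u\le\Big(\sum_{u=0}^{n-1}\frac1{\mu_u(Y_u)}\Big)^{1/2}.$$
By (a), $Y_u$ has law $\mu_u$ given $X_0$, so $\mathbb E[1/\mu_u(Y_u)]\le S$. Jensen's inequality now gives $\mathbb E\sum_{u<f}\alpha_u\le\sqrt{Sn}$. Combining this with (5) and summing over sources,
$$\Pr(\mathcal E^c)\le\frac{Km}{n}\big(1+\sqrt{Sn}\big)\le2Km\sqrt{S/n}=\tfrac12.$$

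**Step 4: the continuation.** Let $W(y)$ be the leader's expected cost over steps $n+1,\dots,e$ when its trajectory up to time $n$ is $y$.

On $\mathcal E$, the follower continues to run the leader, now without delay, with $Y_u=X_u$ for $u>n$. Each $X^k$ agrees with $Y^k$ from time $f_k$ onward, and the follower's synchronization times are at least the leader's. By Assumptions 1 and 2, the follower pays no more than the leader at each later step. Its conditional expected remaining cost is thus at most $W(Y)$.

On $\mathcal E^c$, the follower acts optimally from its information state $z_n$. This costs at most $\mathbb E[U_n(X_n)\mid z_n]+\Delta$ in conditional expectation.

The first $n$ steps cost at most $n$, and $\mathcal E$ is determined by the follower's history. Hence
$$V_0(z)\le n+\mathbb E[W(Y)\mathbf 1_{\mathcal E}]+\mathbb E[U_n(X_n)\mathbf 1_{\mathcal E^c}]+\Delta/2.$$
The vectors $X_n$ and $Y_n$ have the same law and coincide on $\mathcal E$. Together with (3), this gives
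$$\mathbb E[U_n(X_n)\mathbf 1_{\mathcal E^c}]=\mathbb E[U_n(Y_n)\mathbf 1_{\mathcal E^c}]\le\mathbb E[W(Y)\mathbf 1_{\mathcal E^c}].$$
Finally, $\mathbb E\,W(Y)\le\mathbb E[U_0(X_0)\mid z]$ by (a) and the nonnegativity of costs. Therefore $V_0(z)-\mathbb E[U_0(X_0)\mid z]\le n+\Delta/2$, as required. ∎

### Proof of Lemma 1

Expectations are under $p$ unless marked otherwise. Define the excess costs
$$\varepsilon=\mathbb E\,C-U_s(x_s),\qquad\hat\varepsilon=\mathbb E\,\widehat C-U_s(x_s).$$
If $e\ge s+m$, then (2) and (4) give
$$\mathbb E\,\widehat C\le m+D+\mathbb E\,U_{s+m}(X_{s+m})\le m+D+U_s(x_s).$$
If $e<s+m$, then $\widehat C\le m$. In both cases $\hat\varepsilon\le m+D$.

**A common baseline.** For $s<t\le e$, let
$$b_t=U_{t-1}(X_{t-1})-\mathbb E[U_t(X_t)\mid X_{t-1}].$$
This quantity does not depend on the policy. By (4), $b_t\ge0$. An agent refreshed at time $t-1$ pays at most $1$ at step $t$, so (2) at time $t$ gives $b_t\le1+D$. Since $U_e=0$, telescoping gives
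$$\mathbb E\Big[\sum_{u>t}b_u\ \Big|\ X_{0:t}\Big]=U_t(X_t),\qquad\text{and so}\qquad\sum_t\mathbb E\,b_t=U_s(x_s)\le L.$$

**A second-moment bound.** Consider the policy with cost $C$. Put $g_t=c_t-b_t$, which is a function of $X_{0:t}$, and $R=\sum_tg_t$. By (3),
$$\varphi_t:=\mathbb E\Big[\sum_{u>t}g_u\ \Big|\ X_{0:t}\Big]=\mathbb E\Big[\sum_{u>t}c_u\ \Big|\ X_{0:t}\Big]-U_t(X_t)\ge0.$$
An agent refreshed at time $s$ can imitate the policy until time $t$ and then act optimally. By (2),
$$U_s(x_s)\le\mathbb E\sum_{u=s+1}^tc_u+\mathbb E\,U_t(X_t)+D,$$
which rearranges to $\mathbb E\varphi_t\le\varepsilon+D$. We also have $g_t\le1$ and $g_t^2\le c_t^2+b_t^2\le1+(1+D)b_t$. Therefore
$$\mathbb ER^2=\sum_t\mathbb Eg_t^2+2\sum_t\mathbb E[g_t\varphi_t]\le L(2+D)+2L(\varepsilon+D)=L(2\varepsilon+3D+2).$$
The same bound, with $\hat\varepsilon$, holds for the corresponding sum $\widehat R$ of the sweep policy. The baseline cancels in $Q:=\widehat C-C=\widehat R-R$. Hence
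$$\mathbb EQ=\hat\varepsilon-\varepsilon,\qquad\mathbb EQ^2\le4L(\varepsilon+\hat\varepsilon+3D+2),\qquad|Q|\le L.$$

**Change of measure.** Write $q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and $h^2=h^2(p,q)$. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$\mathbb E_qQ-\mathbb EQ\le2\sqrt{2h^2\,\mathbb EQ^2}+2Lh^2\le\frac{\mathbb EQ^2}{4L}+10Lh^2.$$
When we substitute the bounds above, the terms in $\varepsilon$ cancel. This leaves
$$\mathbb E_qQ\le2\hat\varepsilon+3D+2+10Lh^2\le5D+2m+2+10Lh^2.\qquad∎$$

### Proof of Lemma 2

We may assume that $\Gamma=\Gamma(\theta^\circ)$ and $d=d(P,\theta^\circ)$ are finite. Then every observed transition almost surely has positive probability under $\theta^\circ$.

Let $\Lambda_j(\theta)$ be the product of the probabilities that $\theta$ assigns to the transitions used in updates before round $j$. Define
$$\Phi_j=\int\sqrt{\Lambda_j(\theta)/\Lambda_j(\theta^\circ)}\ w(\mathrm d\theta).$$
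Then $\Phi_1=1$. At most $KT$ transitions are used, and $(1-1/(KT))^{KT}\ge1/4$. Restricting the integral to $\mathcal N(\theta^\circ)$ therefore gives $\log\Phi_j\ge-\Gamma$ for every $j$.

Condition on $X_{0:s_j}$ and on the algorithm's randomness before round $j$. Write $p^\circ_j=p_j^{\theta^\circ}$, and use a subscript $G$ for marginals on a group. If round $j$ explores $G$, the observed segment has law $q_{j,G}$, and $\Phi_{j+1}/\Phi_j$ is the value at this segment of
$$\psi=\mathbb E_{\theta\sim w_j}\sqrt{p^\theta_{j,G}/p^\circ_{j,G}}.$$
By Jensen's inequality and $\log(1-x)\le-x$,
$$\begin{aligned}\mathbb E_{q_{j,G}}\log\psi&\le\mathrm{KL}(q_{j,G}\|p^\circ_{j,G})+\log\mathbb E_{p^\circ_{j,G}}\psi\\&\le\mathrm{KL}(q_{j,G}\|p^\circ_{j,G})-\mathbb E_{\theta\sim w_j}h^2(p^\theta_{j,G},p^\circ_{j,G}).\end{aligned}$$
Because $p^\theta_j$ and $p^\circ_j$ are product measures over groups,
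$$\sum_G\mathrm{KL}(q_{j,G}\|p^\circ_{j,G})\le\mathrm{KL}(q_j\|p_j^\circ),\qquad\sum_Gh^2(p^\theta_{j,G},p^\circ_{j,G})\ge h^2(p^\theta_j,p^\circ_j).$$
Each group is explored with probability $\gamma/m$, and $\Phi$ is otherwise unchanged. Summing over rounds gives
$$-\Gamma\le\mathbb E\log\Phi_{N+1}\le\frac\gamma m\sum_j\mathbb E\Big[\mathrm{KL}(q_j\|p^\circ_j)-h^2(p^{\theta_j}_j,p^\circ_j)\Big].$$
The chain rule gives $\sum_j\mathbb E\,\mathrm{KL}(q_j\|p_j^\circ)\le d$. Thus $\sum_j\mathbb E\,h^2(p^{\theta_j}_j,p^\circ_j)\le m\Gamma/\gamma+d$. Finally, the triangle inequality and $2h^2\le\mathrm{KL}$ give
$$h^2(p_j^{\theta_j},q_j)\le2h^2(p_j^{\theta_j},p^\circ_j)+\mathrm{KL}(q_j\|p_j^\circ),$$
which proves the bound.

If rounds are skipped on the basis of the past, the conditioning above determines whether round $j$ is skipped. Such a round leaves $\Phi$ unchanged, so the same argument applies to the sum over the remaining rounds. ∎

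### Proof of Theorem 5.1

There are finitely many deterministic policies, and every policy is a mixture of them. So some deterministic policy $\pi^*$ is optimal for $P$.

Exploration rounds contribute at most $\gamma T$ to the regret in expectation.

For an exploitation round $j$, condition on $X_{0:s_j}$ and on all of the algorithm's randomness so far, including that used in round $j$. This randomness is independent of $X$, so the rest of the round has law $q_j$. Step $s_j$ contributes at most $1$, and Lemma 1 compares the sweep policy with $\pi^*$ on the remaining steps. The round therefore contributes at most
$$5D+2m+3+10L\,h^2(p_j^{\theta_j},q_j)\le6D+10L\,h^2(p_j^{\theta_j},q_j).$$
Summing over the $N\le2T/L$ rounds and applying Lemma 2 proves the theorem. ∎

### Proof of Theorem 5.2

**The instances.** Let $\delta>0$ and positive integers $n,M$ satisfy
$$\frac{36}\delta\le n\le\frac1{27\delta^3},\qquad\frac T2\le Mn\le T.\tag{6}$$
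These conditions imply $\delta\le1/16$. Divide the first $Mn$ steps into $M$ blocks of length $n$, and fix signs $\xi\in\{-1,1\}^M$.

Each source is a bit that starts at $0$ and flips independently at each step. A flip is a change. In block $i$, source 1 flips at step $t$ with probability $\frac12+\xi_i(-1)^t\delta$. All other flip probabilities equal $\frac12$. We show that the regret, averaged over $\xi$, is at least $\delta T/144$.

We may assume that the learner plays exactly one arm at each step. An extra play cannot increase its cost, and the feedback it would have received otherwise can be reconstructed by adding counts.

**Costs.** Define the *excess* at step $t$ as the conditional probability that the unplayed copy is stale, given the history and $A_t$, minus the smaller of the two flip probabilities at $t$. The excess is nonnegative. The expected cost of a step is half its expected excess plus a term that does not depend on the policy.

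Call a step in a block *wrong* if the learner plays the source with the smaller flip probability. Call a step $t\ge2$ a *repeat* if $A_t=A_{t-1}$.

Unobserved flips are independent of the history. At a wrong step that is not a repeat, the excess is therefore $\delta$. At a repeat the unplayed copy is at least two steps old, so the excess is at least $1-(\frac12+\delta)^2-\frac12\ge\delta+\frac19$. Thus
$$\text{excess}\ge\delta\,\mathbf 1\{\text{wrong}\}+\tfrac19\,\mathbf 1\{\text{repeat}\}.\tag{7}$$
The schedule that is never wrong alternates within each block. If it keeps alternating after the last block, its total excess is at most $M$.

**Information.** Fix a block $i$ and all signs except $\xi_i$. Let $\mathbb P_\pm$ be the laws of the learner's history for $\xi_i=\pm1$, and let $J$ be the number of repeats in block $i$.

Plays of source 2 have the same conditional law under both signs. A play of source 1 reveals the number of flips in the interval since its previous play. The number of flips in two consecutive steps of block $i$ has the same law under both signs. So a play contributes to the divergence only if its interval meets block $i$ in an odd number of steps. By data processing, it then contributes at most
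$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\delta)\,\|\,\mathrm{Ber}(\tfrac12-\delta)\big)\le10\delta^2.$$
Apart from the first and last intervals that meet the block, each such interval lies inside the block and contains a repeat. Indeed, length $1$ means two consecutive plays of source 1, and length at least $3$ means two consecutive plays of source 2. The chain rule gives
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le10\delta^2(2+\mathbb E_+J).$$

If $\mathbb E_+J\ge\delta n$, then by (7) the block's expected excess under $\mathbb P_+$ is at least $\delta n/9$.

Otherwise the divergence is at most $20\delta^2+10\delta^3n\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. Every play in the block is wrong for exactly one of the two signs, so the two expected numbers of wrong steps sum to at least $n/2$.

In both cases, the block's expected excess averaged over $\xi_i$ is at least $\delta n/18$. Summing over blocks and using (6), the average regret is at least
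$$\frac M2\Big(\frac{\delta n}{18}-1\Big)\ge\frac{M\delta n}{72}\ge\frac{\delta T}{144}.$$

**Choice of parameters.** For (i), take $n=\lfloor T/M\rfloor$ and $\delta=n^{-1/3}/3$. Condition (6) holds when $M/T$ is small enough, and $\delta T\ge M^{1/3}T^{2/3}/3$. Adding the parity of $t$ to the state makes each block homogeneous, which gives the statement for $S=4$.

For (ii), let $\theta$ be the model in which all flip probabilities equal $\frac12$. Take $\delta=\sqrt{d/(4T)}$, $n=\lceil36/\delta\rceil$ and $M=\lfloor T/n\rfloor$. Condition (6) holds when $1\le d\le aT$ and $a$ is small enough. Every instance satisfies $d(P,\theta)\le4\delta^2T=d$, and $\delta T=\sqrt{dT}/2$. ∎

### Proof of Theorem 6.1

Put $y_j=\nu_j-\ell_j/\kappa$, so that $|y_j|\le L$. Call round $j$ *active* if $\lambda_j<\kappa$.

**Bandwidth.** We have $\lambda_{i+1}\ge\lambda_i+\eta y_i$ for every $i$. Before an active round $j$, the unused allowance is therefore
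$$-K\sum_{i<j}y_i\ge\frac{K(\lambda_1-\lambda_j)}{\eta}>KL.$$
This covers every play that the round can make. Inactive rounds make no plays, so the bandwidth claim follows.

**Decomposition.** Let $C_j$ be the learner's cost in round $j$. Let $C^*_j$ and $\nu_j^*$ be the cost and the number of plays per source of a deterministic optimal policy $\pi^*$ in that round. Then
$$\sum_j(C_j-C_j^*)=\sum_j\big(C_j+\lambda_jy_j-C_j^*\big)-\sum_j\lambda_jy_j.\tag{8}$$
From $\lambda_{j+1}^2\le\lambda_j^2+2\eta\lambda_jy_j+\eta^2L^2$ and $\lambda_1\le2\kappa$, we get
$$-\sum_j\lambda_jy_j\le\frac{\lambda_1^2}{2\eta}+\frac{\eta NL^2}2\le\frac52\,\kappa L\sqrt N.$$

It remains to bound the first sum on the right of (8). In an inactive round, $\lambda_jy_j\le-\ell_j$ and $C_j\le\ell_j$, so the term is nonpositive. In an active round, $\nu_j^*\le\ell_j/\kappa$, so the term is at most
$$(C_j+\lambda_j\nu_j)-(C_j^*+\lambda_j\nu_j^*).$$
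This is $1+\kappa$ times the average, over sources, of the difference between the learner and $\pi^*$ in the one-source costs used by Algorithm 2.

**One source.** Fix $k$, and condition on the trajectories of all other sources and on the randomness of their copies. By independence this leaves the law of source $k$ unchanged. It turns the plays that $\pi^*$ makes on arm $k$ into a deterministic one-source policy. The price $\lambda_j$, and hence whether round $j$ is active, is determined before the round starts.

For a one-source problem, (2) holds with $D=1$. Indeed, a play at time $s+1$ is a full refresh, so (4) gives
$$V_s(z)\le1+\mathbb E[U_{s+1}(X_{s+1})\mid z]\le1+\mathbb E[U_s(X_s)\mid z].$$
Apply Lemma 1 with $D=m=1$. Including its first step, an exploitation round contributes at most $10+10Lh^2$, where $h^2$ is the squared Hellinger error of the sampled model in that round.

By Lemma 2, with $\theta^\circ$ the true chain, the expected sum of these errors over active rounds is at most $2\Gamma_1/\gamma$. Exploration rounds contribute at most $\gamma T$ in expectation. Combining these bounds in (8),
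$$\mathrm{Reg}\le(1+\kappa)\Big(\gamma T+10N+\frac{20L\Gamma_1}\gamma\Big)+\frac52\,\kappa L\sqrt N.$$
Since $(T/\Gamma_1)^{1/3}\le L\le2(T/\Gamma_1)^{1/3}$, $N\le2T/L$ and $\Gamma_1\ge1$, every term is $O(\kappa\,\Gamma_1^{1/3}T^{2/3})$. ∎
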